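\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{\bf Definition}
\newcommand{\spr}{\boldsymbol{\operatorname{spr}}}
\newcommand{\oA}{\overline{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Bounded-Time In-Network Computation of\\ Local Linear Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the exact in-network computation of $r$-hop transforms, in which the output of each agent depends only on data at most $r$ hops away. Each of the $N$ agents keeps one scalar and runs linear iterations with freely designed, time-varying complex weights. One might expect the number of iterations to depend on $r$ and on the degrees, but not on $N$. We show that this fails already for $r=2$. On a directed cycle with one chord, almost all two-hop transforms need at least $N/2$ iterations. On the square torus, almost all need $\Theta(\sqrt N)$ iterations, and so does the filter that sums the eight surrounding values. Our main result is a characterization for families of connected undirected networks of bounded degree that have subexponential growth or exclude a fixed minor. For any fixed $r\ge2$, all $r$-hop transforms are computable in a bounded number of iterations if and only if the networks have spanning subgraphs of bounded stretch with \emph{at most one cycle}. The lower bounds come from an irreducible bivariate determinant attached to two long cycles. The upper bound is a sparsity-constrained factorization that holds for every $r$-hop matrix, singular or not.
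\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider $N$ agents that hold scalars $z_1,\dots,z_N$, communicate over a digraph $G$, and wish to obtain $\mathbf y=T\mathbf z$, with $y_n$ delivered to agent $n$. In the model of Kar, P\"uschel and Moura~\cite{kpm}, agent $n$ keeps one scalar state, starts from $z_n(0)=z_n$, and iterates
\begin{align}
\label{eq:update}
z_n(k)=\sum_{l\in\Omega_n}a_{nl}(k)\,z_l(k-1),
\end{align}
where $\Omega_n$ consists of $n$ and the agents it hears. The weights are complex and may be designed with full knowledge of $G$ and $T$. The main result of~\cite{kpm} is that $N$ iterations suffice for almost all $T$ if $G$ has a Hamiltonian cycle. That paper leaves open which classes of transforms and networks allow fewer.

For a generic dense transform on a sparse network, counting parameters shows that $\Omega(N)$ iterations are needed. However, the transforms most often run on large networks, such as graph filters, convolutions and stencils, are \emph{local}: $T_{nl}=0$ unless $l$ is within $r$ hops of $n$. On a network of bounded degree, neither distances nor parameter counts prevent computing them in a time independent of $N$. We ask on which networks this is possible.

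The obstacle turns out to be a second long cycle. On the directed cycle, almost all two-hop transforms take two iterations~\cite[Theorem 3.1]{kpm}. After one suitable chord is added, almost all two-hop transforms take at least $N/2$, the same order as dense transforms (Theorem~\ref{th:chord}). On the $m\times m$ torus, summing over a $3\times3$ window takes two iterations, but the same sum without the center takes $\Theta(m)$ (Theorem~\ref{th:grid}). Our main result, Theorem~\ref{th:main}, concerns families of connected undirected networks of bounded degree that have subexponential growth or exclude a fixed minor. These include lattices of any fixed dimension and planar networks of bounded degree. On such a family, all local transforms are computable in bounded time exactly when one can delete links until at most one cycle remains, while stretching distances by a bounded factor.

The existence of factorizations into graph-sparse matrices was studied by Tchuente~\cite{tchuente} and Gader~\cite{gader}. Finite-time consensus and graph filter designs~\cite{skm,segarra} use polynomials in one shift matrix, which split into one-hop factors. Averaging can take longer than the diameter of an undirected network, but at most twice as long~\cite{hendrickx}. The closest positive result is due to Strang~\cite{strang} (see also~\cite{panova}): if a matrix \emph{and its inverse} have bandwidth $r$, then it is a product of $O(r^2)$ tridiagonal matrices. Theorem~\ref{th:fact} drops the hypothesis on the inverse, at the price of a larger polynomial, and extends from paths to all graphs with at most one cycle. On the negative side, it is classical that a two-dimensional convolution with an irreducible symbol has no nontrivial \emph{shift-invariant} factorization (see, e.g.,~\cite{ritter}). This does not constrain weights that vary from agent to agent. We know of no earlier lower bound for~\eqref{eq:update} that grows with $N$ when the range and the degrees are bounded. Our invariant is the Floquet determinant from the theory of periodic graph operators, where its irreducibility has been studied for spectral purposes~\cite{lishipman,faustliu}.

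The paper proceeds as follows. Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:obs} develops the obstruction and Section~\ref{sec:fact} the factorization. Section~\ref{sec:main} derives the main results from them, and Section~\ref{sec:disc} discusses what remains open.

\section{Problem Formulation and Preliminaries}
\label{sec:prob}

\noindent\textbf{Notation}. A network is a digraph $G=(V,E)$ on $N\ge2$ agents with a self-loop at every agent. Here $(n,l)\in E$ means that $n$ hears $l$, and $\oA$ is the adjacency matrix. A walk of length $k$ is a sequence $n_0,\dots,n_k$ with all $(n_{i-1},n_i)\in E$. As in~\cite{kpm}, $\spr(P)$ is the space of complex matrices that vanish wherever $P$ does. A property holds for \emph{almost all}, or \emph{generic}, elements of a vector space if it holds outside a proper algebraic subset.

\noindent The network is undirected if $\oA$ is symmetric. In that case, statements about the number of its cycles, or about its minors, refer to the underlying simple graph. We write $G[H]$ for the subgraph induced by $H\subseteq V$ and $\mathcal N_t(H)$ for the set of agents within distance $t$ of $H$. The largest size of a ball of radius $t$ is $g(t)=g_G(t)$. A family of networks has \emph{subexponential growth} if $\frac1t\log\sup_G g_G(t)\to0$.

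\noindent\textbf{Problem formulation}. A transform $T$ is \emph{$d$-step computable} if~\eqref{eq:update} can produce $T\mathbf z$ for all $\mathbf z$ in $d$ iterations, that is, if
\begin{align}
\label{eq:fact}
T=A_d\cdots A_1,\qquad A_i\in\spr(\oA).
\end{align}
Let $d(T)$ be the least such $d$. The \emph{$r$-hop transforms} are the elements of $\spr(\oA^{\,r})$, and $\tau_r(G)$ is the supremum of $d(T)$ over them. We will compare $\tau_r(G)$ with the following quantity.

\begin{definition}
Let $G$ be connected and undirected. A spanning subgraph has stretch at most $\sigma$ if agents adjacent in $G$ are at distance at most $\sigma$ in it. We denote by $\sigma(G)$ the least stretch of a connected spanning subgraph with at most one cycle.
\end{definition}

\noindent\textbf{Key technical challenges}. A lower bound must allow the factors in~\eqref{eq:fact} to have far more parameters than $T$, and their partial products to have long range. We use the fact that a short computation cannot send information around a long cycle. Hence~\eqref{eq:fact} stays true after a variable is attached to each of two long cycles. Taking determinants turns it into a factorization of a bivariate polynomial, which is typically irreducible. For the upper bound, the inverse of a local matrix is usually dense, so a bounded number of operations on small blocks cannot suffice. We reduce $T$ to scalar recursions along the network, each of which is carried by one iteration.

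\section{A Generic Structural Obstruction}
\label{sec:obs}

\begin{definition}
A \emph{labeling} is a map $\omega=(\omega_1,\omega_2):E\to\Z^2$ that vanishes on self-loops. The label of a walk is the sum of the labels of its edges. The labeling is \emph{$d$-flat} if walks of length at most $d$ with the same first agent and the same last agent have the same label. It has \emph{rank two} if the labels of closed walks span $\mathbb R^2$.
\end{definition}

On an undirected network and for $d\ge2$, a labeling is $d$-flat exactly when all closed walks of length at most $2d$ have label zero. In particular, $\omega(l,n)=-\omega(n,l)$.

Let $\omega$ be $d$-flat, and let $\omega(n,l)$ denote the common label of the walks of length at most $d$ from $n$ to $l$. For $M\in\spr(\oA^{\,d})$, define a matrix over the Laurent polynomial ring $\C[\xi_1^{\pm1},\xi_2^{\pm1}]$ by
\begin{align*}
M(\xi)_{nl}=M_{nl}\,\xi^{\omega(n,l)},\qquad \xi^{(a,b)}=\xi_1^a\xi_2^b .
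\end{align*}
Expanding a product as a sum over walks gives
\begin{align}
\label{eq:lift}
(A_d\cdots A_1)(\xi)=A_d(\xi)\cdots A_1(\xi)\qquad\text{for all }A_i\in\spr(\oA).
\end{align}

Call a permutation $\pi$ of $V$ \emph{admissible} if $(n,\pi(n))\in E$ for all $n$, and put $\omega(\pi)=\sum_n\omega(n,\pi(n))$. Let $\Pi(G)$ be the convex hull of these points. It contains all exponents of $\det A(\xi)$ for $A\in\spr(\oA)$. Define the \emph{capacity}
\begin{align*}
c(G)=\max_\pi\omega_1(\pi)-\min_\pi\omega_1(\pi),
\end{align*}
where $\pi$ ranges over admissible permutations. If $\omega$ has rank two, some directed cycle has $\omega_1\neq0$, so $c(G)>0$. In the undirected case $\omega(\pi^{-1})=-\omega(\pi)$, so $c(G)=2\max_\pi\omega_1(\pi)$.

The \emph{width} of a nonzero Laurent polynomial is the difference between its largest and smallest exponents of $\xi_1$. Widths add under multiplication. Irreducibility always refers to the Laurent ring, whose units are the nonzero monomials.

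We use the following Bertini-type theorem of Yu~\cite[Theorem 3]{yu}; see also Khovanskii~\cite{khov}. \emph{Let $S_1,\dots,S_k\subset\Z^q$ be finite sets containing $0$. Suppose that $\bigcup_{j\in J}S_j$ spans a space of dimension at least $|J|+1$ for every nonempty $J\subseteq\{1,\dots,k\}$. Then Laurent polynomials with supports $S_1,\dots,S_k$ and generic coefficients define a nonempty irreducible subvariety of $(\C^*)^q$.}

\begin{lemma}
\label{lm:irr}
Let $G$ be strongly connected, with a $2$-flat labeling of rank two. For almost all two-hop $T$, the polynomial $\det T(\xi)$ is irreducible and has width at least $2c(G)$.
\end{lemma}

\begin{IEEEproof}
Let $X$ have independent indeterminates in the nonzero positions of $\oA^{\,2}$, and put $\Phi=\det X(\xi)$. Different permutations contribute different monomials in $X$, so nothing cancels. If $\pi$ is admissible, then $\pi^2$ contributes a term with exponent $2\omega(\pi)$. This proves the bound on the width.

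The polynomial $\det X$ is irreducible, by the usual argument of Frobenius. Every indeterminate occurs in it, by strong connectivity. It is homogeneous linear in each row and each column, so in any factorization the indeterminates of one row or column all belong to one factor. Since the diagonal is full and $G$ is connected, one factor contains all of them. The substitution $X_{nl}\mapsto X_{nl}\xi^{\omega(n,l)}$ is an automorphism of $\C[X,\xi^{\pm1}]$, so $\Phi$ is irreducible too.

The cofactors $C_1,\dots,C_N$ of the first row of $X(\xi)$ are nonzero: a path from $l$ to $1$, completed by diagonal entries, gives a term of $C_l$. They have smaller degree in $X$ than $\Phi$. By Gauss's lemma, $\Phi$ is squarefree and coprime to $\prod_lC_l$ over the field $\C(X)$. Both properties persist when $X$ is specialized to a generic $T$. So $p=\det T(\xi)$ is squarefree. Moreover, at all but finitely many points of the curve $\{p=0\}\subset(\C^*)^2$, the cofactors form a null vector of $T(\xi)$ without zero entries. The curve is therefore the closure of the projection of the variety $Y\subset(\C^*)^{N+1}$ defined by
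\begin{align*}
\sum_l T_{nl}\,\xi^{\omega(n,l)}\,u_l/u_n=0\quad(n\in V),\qquad u_1=1 .
\end{align*}
It remains to show that $Y$ is irreducible.

The $n$-th equation has generic coefficients and exponent vectors $\mathbf s_{nl}=(\omega(n,l),\mathbf e_l-\mathbf e_n)$, where $l$ ranges over the agents within two steps of $n$. These include $\mathbf s_{nn}=0$. We check Yu's condition for a nonempty $J\subseteq V$.

Suppose that $|J|\le N-2$, and form the graph of the pairs $(n,l)$ that occur with $n\in J$. Each weak component contains a nonempty part $J'$ of $J$ and all agents within two steps of $J'$. By strong connectivity, it has at least $|J'|+2$ vertices. Hence the vectors $\mathbf e_l-\mathbf e_n$ already span dimension at least $\sum(|J'|+1)\ge|J|+1$.

Suppose that $J\supseteq V\setminus\{v\}$, and pick $(n,v)\in E$ with $n\ne v$. For every $(v,l)\in E$ we have $\mathbf s_{vl}=\mathbf s_{nl}-\mathbf s_{nv}$. So the span contains the vectors of all edges of $G$. Their sums over closed walks span $\mathbb R^2\times\{0\}$, and their second components span dimension $N-1$. The span thus has dimension $N+1\ge|J|+1$.
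\end{IEEEproof}

\begin{theorem}
\label{th:global}
Let $G$ be strongly connected, with a $d$-flat labeling, $d\ge2$.
\begin{enumerate}
\item[(i)] If $T$ is a limit of $d$-step computable transforms and $\det T(\xi)$ is irreducible, then its exponents lie in a translate of $\Pi(G)$.
\item[(ii)] If the labeling has rank two, then almost all two-hop transforms are neither $d$-step computable nor limits of $d$-step computable transforms.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\mathcal L$ be the space of Laurent polynomials with exponents in $\Pi(G)$. The products of $d$ elements of $\mathcal L$ form a closed set, because its projectivization is a continuous image of the compact space $\mathbb P(\mathcal L)^d$. By~\eqref{eq:lift}, $\det T(\xi)$ belongs to this set. If it is irreducible, all factors but one are monomials, which gives (i). In particular its width is at most $c(G)$. Since $c(G)>0$, Lemma~\ref{lm:irr} gives (ii).
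\end{IEEEproof}

For example, (ii) applies to every connected undirected network whose cycles of length at most $2d$ span a subspace of codimension at least two in the rational cycle space. It does not apply to the planar grid, whose cycle space is spanned by unit squares. For such networks we label only a region. We write $c(H)$ for $c(G[H])$.

\begin{theorem}
\label{th:local}
Let $G$ be undirected, and suppose that every invertible two-hop transform is $d$-step computable, $d\ge2$. Let $G[H]$ be connected and let $U\supseteq\mathcal N_d(H)$. If a $d$-flat labeling of $G[U]$ has rank two on $G[H]$, then $c(U)\ge2c(H)$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lm:irr}, there is an invertible two-hop transform $S$ on $G[H]$ such that $p=\det S(\xi)$ is irreducible of width at least $2c(H)$. Write $S\oplus I=A_d\cdots A_1$ on $G$. All $A_i$ are invertible. Let $B_i$ be the principal submatrix of $A_i$ on $U$. Walks of length $d$ that end in $H$ stay in $U$. So, by~\eqref{eq:lift},
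\begin{align*}
B_d(\xi)\cdots B_1(\xi)\,\mathbf u=S(\xi)\,\mathbf u\qquad\text{for all $\mathbf u$ supported on $H$},
\end{align*}
where the right side is padded with zeros.

Put $W=\mathcal N_{d-1}(H)$. The columns of $A_i$ indexed by $W$ are independent and supported on $U$. Hence $B_i(\xi)$ has a minor $q_i(\xi)$ with column set $W$ and $q_i(1,1)\ne0$. If $p(\xi)=0$, take a nonzero null vector $\mathbf u$ of $S(\xi)$ and the first $i$ with $B_i(\xi)\cdots B_1(\xi)\mathbf u=0$. Then $B_i(\xi)$ annihilates a nonzero vector supported on $W$, so $q_i(\xi)=0$. By the Nullstellensatz and irreducibility, $p$ divides some $q_i$.

It remains to bound the width of $q_i$ by $c(U)$. Any two terms of $q_i$ come from matchings of its rows to its columns, with $0$--$1$ matrices $P$ and $P'$ on $U\times U$. At each agent, the row sum and the column sum of $P+P'^{\top}$ are equal and at most $2$. Add a diagonal matrix to make them all $2$. By K\"onig's theorem, the result is the sum of the matrices of two permutations $\pi,\pi'$ admissible in $G[U]$. The exponents of $\xi_1$ in the two terms thus differ by $\omega_1(\pi)+\omega_1(\pi')\le c(U)$.
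\end{IEEEproof}

\section{A Structural Factorization for One Cycle}
\label{sec:fact}

We now show that networks with at most one cycle present no obstruction.

\begin{theorem}
\label{th:fact}
There is an absolute constant $C$ such that $\tau_r(G)\le g(Cr)^C$ for every $r\ge1$ and every connected undirected $G$ with at most one cycle.
\end{theorem}

Call a matrix \emph{cheap} if it is computable in $g(O(r))^{O(1)}$ steps, with absolute implied constants. A product of $g(O(r))^{O(1)}$ cheap matrices is cheap, and so is the transpose of a cheap matrix. A \emph{shear} is a matrix $I+F$ in which the nonzero rows and the nonzero columns of $F$ have disjoint index sets.

\begin{lemma}
\label{lm:cheap}
On any connected undirected network, a block-diagonal matrix is cheap if the index set of each block has diameter $O(r)$ in $G$. Every $O(r)$-hop shear is cheap.
\end{lemma}

\begin{IEEEproof}
Enclose each index set in a ball of radius $O(r)$ centered at one of its agents. Greedy coloring splits these balls into $g(O(r))$ classes of disjoint balls, and each class is handled in parallel. A matrix on a ball with $b$ agents is a product of $O(b^2)$ scalings, transpositions and elementary additions. Each of these takes $O(b)$ steps, by swapping states along a path and back. For a shear, split the nonzero entries of $F$ into $2g(O(r))$ matchings. The shear is the product of the corresponding shears, which have diagonal blocks of size at most two.
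\end{IEEEproof}

\noindent\textbf{Blocks and groups}. Put $s=r+1$. If $G$ has a cycle shorter than $6s$, delete one of its links. An $r$-hop transform is then an $O(r)$-hop transform on a tree. So we may assume that $G$ is a rooted tree or has a cycle of length $L\ge6s$.

Orient every link toward the root, or toward the cycle and then around it. Let $\phi(v)$ be the successor of $v$, and call $v,\phi(v),\phi^2(v),\dots$ the orbit of $v$. Assign heights that drop by one from $v$ to $\phi(v)$. These are depths in the tree case and elements of $\Z_L$ in the cyclic case. Select the heights $0,s,2s,\dots$, stopping in the cyclic case after $2\lfloor L/2s\rfloor$ of them. The gaps between selected heights lie between $s$ and $3s$. The agents at selected heights are \emph{marks}, alternately \emph{column marks} and \emph{row marks}, starting with column marks at height $0$. In the tree case the root also carries a row mark, placed after its column mark.

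The \emph{parent} of a mark is the next mark on its orbit. The \emph{column block} of a column mark consists of the agents for which it is the first column mark on their orbit. \emph{Row blocks} are defined likewise, and we identify blocks with their marks. Each agent lies in one block of each kind, and one of the two is the parent of the other. Every $r$-hop transform $T$ has the following pattern:
\begin{align}
\label{eq:pattern}
T_{nl}\ne0\ \Longrightarrow\ \text{the row block of $n$ is the parent or a child of the column block of $l$.}
\end{align}
Indeed, a shortest path between $n$ and $l$ consists of initial segments of their orbits that meet at some agent $u$. It contains at most one selected height. So marks of at least one kind do not occur before $u$ on either segment, and $n$ and $l$ lie in the same block of that kind. The two blocks in~\eqref{eq:pattern} therefore share an agent.

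The \emph{column group} of a row mark is the union of its child blocks. Its parent is the group of the next row mark on the orbit. The \emph{row groups} of column marks are defined symmetrically, except that the row block of the root is added to the group of the root's column mark. The nonempty groups of each kind partition $V$. A group together with its parent has diameter $O(r)$. Fix one kind of group. We call $M$ \emph{one-sided} if
\begin{align*}
(M\mathbf x)_B=D_B\mathbf x_B+F_B\mathbf x_{B'}
\end{align*}
for each group $B$ with parent $B'$, the last term being absent at the root.

\begin{lemma}
\label{lm:onesided}
One-sided matrices are cheap.
\end{lemma}

\begin{IEEEproof}
We treat column groups; the proof for row groups is the same. First we triangularize, in the manner of the periodic Schur decomposition~\cite{schur}. We claim that there are lines $\lambda_B$ and $\mu_B$ in the input and output spaces of each group with
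\begin{align}
\label{eq:lines}
D_B\lambda_B+F_B\lambda_{B'}\subseteq\mu_B .
\end{align}
For the induction below we allow spaces of dimension zero, in which ``line'' means $\{0\}$. For generic data the $D_B$ are invertible. We put $\mu_B=D_B\lambda_B$ and choose $\lambda_B\supseteq D_B^{-1}F_B\lambda_{B'}$, going from parents to children. If there is a cycle and all its spaces are nonzero, we start there from an eigenvector, with nonzero eigenvalue, of the product of the maps $D_B^{-1}F_B$ around it. Otherwise we start at the root or at a zero space on the cycle. For arbitrary data the claim follows by taking limits, since~\eqref{eq:lines} is a closed condition and projective spaces are compact.

Pass to the quotients by these lines and repeat. We obtain input and output bases in which the $k$-th output of each group depends only on inputs of index at least $k$. The changes of basis are cheap by Lemma~\ref{lm:cheap}. Now update the coordinates of index $k=1,2,\dots$ in turn; there are at most $g(O(r))$ indices. Each update is a scalar operation $x_B\mapsto\alpha_Bx_B+\beta_Bx_{B'}$ on the coordinates of index $k$, followed by a shear that adds the contributions of larger indices. It remains to implement the scalar operation.

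Within each group, move the relevant coordinate to a column mark. Then swap that agent with the row mark to which the group belongs; for the root group both are the root. These swaps are disjoint, so both permutations are cheap. After conjugation, the operation acts on the set $W$ of row marks as
\begin{align*}
x_a\mapsto\alpha_ax_a+\beta_ax_{a'},
\end{align*}
where $a'$ is the next row mark after $a$, and it fixes all other coordinates. Define $\Delta$ and $A$ by
\begin{align*}
(\Delta\mathbf u)_v=(A\mathbf u)_v&=u_v-u_{\phi(v)} &&(v\notin W),\\
(\Delta\mathbf u)_a=u_a,\qquad (A\mathbf u)_a&=\alpha_au_a+\beta_au_{\phi(a)} &&(a\in W),
\end{align*}
omitting the $\beta$ term at the root. Then $A\in\spr(\oA)$. The matrix $\Delta$ is invertible and block-diagonal on the row blocks, so $\Delta^{-1}$ is cheap. The product $A\Delta^{-1}$ fixes the coordinates outside $W$. At $a\in W$ it gives $\alpha_ax_a+\beta_ax_{a'}+\beta_a\sum_vx_v$, where $v$ runs over the orbit strictly between $a$ and $a'$. A shear removes this sum.
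\end{IEEEproof}

A \emph{partial permutation} is a $0$--$1$ matrix with at most one $1$ in each row and each column.

\begin{lemma}
\label{lm:perm}
Partial permutations with the pattern~\eqref{eq:pattern} are cheap.
\end{lemma}

\begin{IEEEproof}
Regard an entry $1$ at $(n,l)$ as a token that must travel from $l$ to $n$. If $a$ is the row block of $n$, then each of $n$ and $l$ lies in the column group of $a$ or in its parent. So each token stays in its group, moves up to the parent, or moves down to a child.

First exchange, in disjoint pairs, tokens that travel in opposite directions between a group and its parent, until only one direction remains for each group. This is cheap by Lemma~\ref{lm:cheap}. Next perform all downward moves, keeping the other tokens in their groups. There is room for this, because a group that receives a token from its parent sends none upward, and so afterwards holds only tokens destined for it. This stage is one-sided. The remaining moves form the transpose of a one-sided matrix.
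\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fact}]
We maintain $T=PSQ$, where $S$ has the pattern~\eqref{eq:pattern}. Rows and columns of $S$ are \emph{active} or \emph{inactive}. The matrix $S$ is the direct sum of a partial permutation on the inactive ones and a matrix on the active ones. Initially $S=T$, $P=Q=I$, and everything is active.

Suppose that a nontrivial combination of the active columns of some column block vanishes on the rows of all its children. Change basis among these columns so that the combination becomes a column $j$. If it is zero, deactivate it. Otherwise it is supported on the active rows of the parent block $a$. Change basis among those rows so that column $j$ becomes a unit vector $\mathbf e_i$. Clear the rest of row $i$ by subtracting multiples of column $j$, which changes no other row, and deactivate $i$ and $j$. The same step applies with rows and columns interchanged. We record column operations in $Q$ and row operations in $P$, and continue as long as possible.

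The matrix $Q$ is one-sided for the column groups. To see this, note that as long as column $j$ of $S$ is active, row $j$ of $Q$ undergoes only changes of basis within its block, and so is supported on that block. When $j$ is deactivated, this row receives a combination of such rows from the children and the parent of $a$. These blocks lie in the group of $j$ or in its parent. The row never changes again. Symmetrically, $P^\top$ is one-sided for the row groups.

When no step applies, each block has at most as many active indices as its children together. By induction from the leaves, blocks whose marks are off the cycle have none. Along the cycle the numbers cannot increase, so they are all equal. Pair the active columns of each column block on the cycle with the active rows of its parent. Let $M$ have the row $\mathbf e_j^\top$ for each inactive column index $j$, and the row of $S$ paired with $j$ for each active $j$. Then $M$ is one-sided for the column groups. Also $S=ZM$, where the partial permutation $Z$ consists of the inactive part of $S$ and the pairing, and has the pattern~\eqref{eq:pattern}. Hence $T=PZMQ$ is cheap by Lemmas~\ref{lm:onesided} and~\ref{lm:perm}.
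\end{IEEEproof}

\section{Main Results}
\label{sec:main}

We begin with the directed cycle of~\cite{kpm} with one edge added, and then turn to grids and to general families.

\begin{theorem}
\label{th:chord}
Let $N\ge5$ and $a=\lceil N/2\rceil$. Let $G$ consist of the self-loops, the directed cycle $(1,2),\dots,(N-1,N),(N,1)$, and the chord $(1,a+1)$. Then $N/2\le d(T)\le2N$ for almost all two-hop transforms $T$.
\end{theorem}

\begin{IEEEproof}
The two directed cycles have lengths $N$ and $N-a+1\ge a$. So a walk of length less than $a$ becomes a path when its self-loops are deleted. If two different paths have the same ends, then one uses the chord and the other contains $1,2,\dots,a+1$, which has length $a$. Hence every labeling is $(a-1)$-flat. Give the edge $(1,2)$ and the chord the two unit vectors as labels, and all other edges zero. This labeling has rank two, so Theorem~\ref{th:global} gives $d(T)\ge a$.

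By~\cite[Theorem 4.2]{kpm}, the $N$-step computable matrices on a Hamiltonian digraph with self-loops contain a dense open set $\mathcal O$. For invertible $T$, some invertible $X\in\mathcal O$ has $X^{-1}T\in\mathcal O$, so $d(T)\le2N$.
\end{IEEEproof}

\begin{theorem}
\label{th:grid}
Let $N=m^2$ with $m\ge5$, and let each agent of the $m\times m$ grid or torus communicate with its horizontal and vertical neighbors.
\begin{enumerate}
\item[(i)] On the torus, $d(T)\ge m/2$ for almost all two-hop $T$. The same holds for the filter that replaces each value by the sum of the eight values around it.
\item[(ii)] On the grid, $d(T)\ge\frac14\lfloor m/4\rfloor$ for some invertible two-hop $T$.
\item[(iii)] On both networks, $d(T)=O(m)$ for every two-hop $T$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Label the edges by their signed crossings of the two seams of the torus. A closed walk with label $\omega$ lifts to a walk in $\Z^2$ with displacement $m\omega$. So the labeling has rank two and is $d$-flat whenever $2d<m$, and Theorem~\ref{th:global} gives the first claim. An admissible permutation makes at most $m^2$ unit moves, so $\Pi(G)$ lies in the diamond $|\omega_1|+|\omega_2|\le m$.

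The filter has the symbol $\eta(x,y)=(x+1+x^{-1})(y+1+y^{-1})-1$, and
\begin{align*}
xy\,\eta=(x^2+x+1)y^2+(x^2+1)y+(x^2+x+1).
\end{align*}
The coefficients are coprime, and the discriminant $-(x+1)^2(3x^2+2x+3)$ is not a square. So $\eta$ is irreducible. The exponentials $(v_1,v_2)\mapsto x^{v_1}y^{v_2}$ with $(x^m,y^m)=\xi$ form an eigenbasis of $T(\xi)$. Therefore $p=\det T(\xi)$ satisfies
\begin{align*}
p(x^m,y^m)=\prod_{\zeta^m=\theta^m=1}\eta(\zeta x,\theta y).
\end{align*}
The factors have the same support, and their coefficients of $x$, $y$ and $xy$ show that no two are proportional. The substitutions $(x,y)\mapsto(\zeta x,\theta y)$ permute them transitively. If $q$ is a nonunit divisor of $p$, then $q(x^m,y^m)$ is invariant under these substitutions, so it is divisible by all the factors. Hence $p$ is irreducible. The convex hull of its exponents is $[-m,m]^2$, which fits in no translate of the diamond. Theorem~\ref{th:global}(i) gives $d(T)\ge m/2$.

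(ii) Put $a=\lfloor m/4\rfloor$. One step clearly does not suffice, so suppose that $d$ steps suffice for all invertible two-hop transforms, with $2\le d<a/4$. In the grid $\{1,\dots,m\}^2$, each of the points $(a+\frac12,a+\frac12)$ and $(3a+\frac12,a+\frac12)$ is surrounded by $a$ concentric square cycles, and all these cycles are disjoint. Delete the $d$ innermost cycles around both points to obtain $U$, and the $2d$ innermost to obtain $H$. Label the edges of $G[U]$ by their signed crossings of the two downward rays from these points. The label of a closed walk is then its pair of winding numbers. So the labeling is $d$-flat on $G[U]$ and has rank two on $G[H]$. The first ray crosses at most $a$ links, so $c(U)\le2a$. The remaining cycles around the first point give $c(H)\ge2(a-2d)>a$. This contradicts Theorem~\ref{th:local}.

(iii) On the torus, first reorder the horizontal lines as $1,m,2,m-1,\dots$, and undo this at the end. Parallel adjacent swaps do this in $O(m)$ steps. In either case we may now work on the grid, with $T$ coupling only horizontal lines at distance at most $4$. Partition the inputs into strips of lines $1$--$8$, $9$--$16$, and so on. Partition the outputs into strips $1$--$4$, $5$--$12$, and so on. The blocks of $T$ then form a zigzag of linear maps along a path of vector spaces.

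By Gabriel's theorem~\cite{gabriel}, such a zigzag is a direct sum of intervals. That is, in suitable bases all maps are partial permutations, and the basis vectors link up into chains over consecutive spaces. The dimension of each space is a multiple of $m$. Hence we can split the chains into $m$ classes that each contain exactly a $1/m$ fraction of every basis. Indeed, giving each chain weight $1/m$ solves the equations for one class fractionally. Interval matrices are totally unimodular, so there is a $0$--$1$ solution, which we remove before repeating with $m-1$.

Order the bases so that class $i$ occupies the $i$-th vertical line. Then $T=PT'Q$, where $P$ and $Q$ are block-diagonal on the strips, and $T'$ acts on each vertical line separately with bounded bandwidth. By Theorem~\ref{th:fact}, $T'$ takes $O(1)$ steps. Each strip has a Hamiltonian path on $b\le8m$ agents. A $b\times b$ unitary matrix is a product of $O(b)$ layers of operations on disjoint adjacent pairs~\cite{reck}. So, by the singular value decomposition, $P$ and $Q$ take $O(m)$ steps.
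\end{IEEEproof}

We now give the characterization.

\begin{theorem}
\label{th:main}
Let $\mathcal G$ be a family of connected undirected networks of bounded degree that has subexponential growth or excludes a fixed minor. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $r$, $\sup_{G\in\mathcal G}\tau_r(G)<\infty$.
\item[(b)] For some $d$, every invertible two-hop transform on every $G\in\mathcal G$ is $d$-step computable.
\item[(c)] $\sup_{G\in\mathcal G}\sigma(G)<\infty$.
\end{enumerate}
Moreover, for each $k$ there is $C_k$ such that every connected undirected $G$ with $g(t)\le(2t)^k$ for all $t\ge1$ satisfies
\begin{align*}
\sigma(G)\le\bigl(2\tau_2(G)\bigr)^{C_k}\qquad\text{and}\qquad\tau_r(G)\le\bigl(2r\,\sigma(G)\bigr)^{C_k}.
\end{align*}
\end{theorem}

The main step is to extract the spanning subgraph from fast computability. The breadth-first layering and the construction of a minor below are in the spirit of~\cite{kpr}.

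\begin{lemma}
\label{lm:spanner}
Let $G$ be connected and undirected, and suppose that every invertible two-hop transform is $d$-step computable, $d\ge2$. Let $t$ be a positive multiple of $d$. Assume one of the following:
\begin{enumerate}
\item[(i)] $2^{t/d}>g(2t)$, and $\ell=4t$;
\item[(ii)] $G$ has no $K_h$ minor, $2^{t/d}\ge6h^2t$, and $\ell=6ht$.
\end{enumerate}
Then $\sigma(G)\le4g(20\ell)$.
\end{lemma}

\begin{IEEEproof}
Fix an agent $o$, and call the distance from $o$ the \emph{level}. Slab $j$ consists of the agents with levels in $[2j\ell,2(j+1)\ell)$. The connected components of the subgraphs induced by the slabs are the \emph{pieces}. Slab $0$ is a single piece. Every other piece is adjacent to at least one piece of the preceding slab, and we call these its parents. A \emph{fork} is an unordered pair of distinct pieces that are parents of a common piece.

\emph{Step 1: every piece has diameter at most $20\ell$ in $G$.} Otherwise some piece $B$, in a slab $j\ge1$, contains two agents more than $20\ell$ apart. Following a path between them in $B$, we find $w_1,w_2,w_3\in B$ at pairwise distances at least $10\ell$. Let $\Gamma_i$ be a shortest path from $o$ to $w_i$. Put $H_0=B\cup\Gamma_1\cup\Gamma_2\cup\Gamma_3$ and $H_u=\mathcal N_u(H_0)$.

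Let $f=(2j-1)\ell$, and call the levels from $f-\ell/2$ to $f+\ell/2$ the \emph{band}. Let tube $i$ consist of the agents of the band within distance $t$ of $\Gamma_i$. Since $t<\ell/2$, every agent of $H_t$ in the band lies in a tube. An agent of tube $i$ is within $2t$ of the agent of $\Gamma_i$ at its own level, and hence within $4\ell$ of $w_i$. So the three tubes are disjoint and mutually nonadjacent.

For $i=1,2$, let $\omega_i$ count the signed crossings from level $f-1$ to level $f$ inside tube $i$. A closed walk of length at most $2d$ in $G[H_t]$ that uses a labeled edge stays in the band. It therefore stays in one tube and has label zero. So $\omega$ is $d$-flat on $G[H_t]$. Going up $\Gamma_1$ or $\Gamma_2$, through $B$, and down $\Gamma_3$ shows that it has rank two on $G[H_0]$. Applying Theorem~\ref{th:local} to $H_0,H_d,\dots,H_{t-d}$ in turn gives $c(H_t)\ge2^{t/d}c(H_0)$. Hence some admissible permutation $\pi$ of $H_t$ has $\omega_1(\pi)\ge2^{t/d}$.

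A cycle of $\pi$ contained in tube $1$ contributes zero to $\omega_1(\pi)$. On any other cycle, each maximal subpath in tube $1$ has both ends at extreme levels of the band. It contributes $\pm1$ if it crosses the band, and zero otherwise. So tube $1$ contains at least $2^{t/d}$ disjoint paths that cross the band. Each of them meets the ball of radius $2t$ around every agent of $\Gamma_1$ in the band. In case (i) this is a contradiction.

In case (ii), choose $h$ centers on $\Gamma_1$ in the band, spaced $4t+1$ apart, so that their balls of radius $2t$ are disjoint. Discard the crossing paths that contain a center. At least $6h^2t-h\ge h(4ht+1)$ remain. Join each center to each remaining path by a shortest connector. The $h$ connectors of one path meet at most $2ht$ other paths. Say that two paths conflict if a connector of one meets the other. Every subgraph of the conflict graph has average degree at most $4ht$, so this graph is $(4ht+1)$-colorable. Hence some $h$ paths are free of conflicts. For each center, take the union of its connectors to these paths, without their last agents. These $h$ connected sets and the $h$ paths are disjoint and form a $K_{h,h}$ minor. This contains a $K_h$ minor, again a contradiction.

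\emph{Step 2: there is at most one fork.} For a piece $B$ in slab $j$, let $\omega_B$ count the signed crossings from level $(2j+1)\ell-1$ to level $(2j+1)\ell$ inside $B$. A closed walk of length at most $2d$ that uses such an edge stays in the slab, and hence in $B$. So $\omega_B$ vanishes on all closed walks of $G$ of length at most $2d$.

Given a fork $\{B',B''\}$ in slab $j$ with common child $B$, choose agents of $B'$ and $B''$ adjacent to $B$. Form a closed walk that follows a shortest path from $o$ to the first, passes through $B$ to the second, and returns along a shortest path. The vector of its labels, indexed by all pieces, vanishes above slab $j$ and equals $\mathbf e_{B'}-\mathbf e_{B''}$ on slab $j$. Two different forks therefore give linearly independent vectors. Two of the functions $\omega_B$ would then form a $d$-flat labeling of $G$ of rank two. This contradicts Theorem~\ref{th:global}, since almost all two-hop transforms are invertible.

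\emph{Step 3: the spanning subgraph.} Take a spanning tree of each piece, and one link from each piece outside slab $0$ to one of its parents. This is a spanning tree of $G$. If there is a fork, choose a common child and add a link to its other parent. The result has at most one cycle. A piece with several parents has exactly the two members of the fork as parents. So the ends of any link of $G$ are joined in the subgraph by a path through at most four pieces. By Step 1, each piece has at most $g(20\ell)$ agents.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Clearly (a) implies (b). Assume (b), with $d\ge2$. Under either hypothesis on $\mathcal G$, a sufficiently large $t$ satisfies Lemma~\ref{lm:spanner} for all $G\in\mathcal G$. Since the degrees are bounded, so is $g(20\ell)$, and (c) follows.

An $r$-hop transform on $G$ is an $r\sigma(G)$-hop transform on a connected spanning subgraph with at most one cycle. Balls in this subgraph are no larger than in $G$. So Theorem~\ref{th:fact} gives
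\begin{align}
\label{eq:upper}
\tau_r(G)\le g\bigl(Cr\,\sigma(G)\bigr)^C ,
\end{align}
and (c) implies (a).

Finally, let $g(t)\le(2t)^k$ and $d=\max\{2,\tau_2(G)\}$. Lemma~\ref{lm:spanner}(i) applies with $t=\kappa d^2$, for an integer $\kappa$ depending only on $k$. This gives the first inequality, and~\eqref{eq:upper} gives the second.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

Within the families of Theorem~\ref{th:main}, the iteration~\eqref{eq:update} computes all local transforms in bounded time exactly on the networks that, at large scale, are a tree or one cycle with trees attached. In particular, the sparse factorization that~\cite{kpm} obtains on the directed cycle can be destroyed by adding one edge. Since our exceptional sets are algebraic, the ``almost all'' lower bounds also hold for almost all real transforms.

The lower bounds are a cost of keeping one scalar per agent. A second scalar can be modeled by attaching a pendant vertex to each agent. The map $(\mathbf z,\mathbf u)\mapsto(\mathbf z,\mathbf u+T\mathbf z)$ is then a shear. By Lemma~\ref{lm:cheap}, for fixed $r$ it takes a bounded number of steps on every connected undirected network of bounded degree. On the grid and the torus, a second scalar thus lowers the worst-case time for two-hop transforms from $\Theta(\sqrt N)$ to $O(1)$.

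Several questions remain. The upper bound~\eqref{eq:upper} holds on all connected undirected networks, and the hypothesis on growth or minors enters only in Step 1 of Lemma~\ref{lm:spanner}. We do not know whether bounded degree alone suffices there, or what the characterization is for digraphs. Where only Theorem~\ref{th:local} applies, as on the planar grid, we obtain some hard two-hop transform but do not show that almost all are hard. Finally, our results concern exact computation and, in Theorem~\ref{th:global}, arbitrarily accurate approximation. They leave open the number of iterations needed for a fixed accuracy.

\end{document}
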